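\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\newcommand{\dc}{d_{\mathrm{Cau}}}

\begin{document}

\begin{center}
{\Large\textbf{Exact convergence rates and a second-order law for least squares estimation in the non-ergodic weighted fractional Ornstein-Uhlenbeck process}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ solve $dX_t=\theta X_tdt+dB^{a,b}_t$, $X_0=0$, where $\theta>0$ and $B^{a,b}$ is a weighted fractional Brownian motion with $a>-1$, $|b|<1$, $|b|<a+1$. Alsenafi, Al-Foraih and Es-Sebaiy showed that the normalized least squares estimator of $\theta$ converges weakly to a Cauchy law. For all such $(a,b)$ we find the exact rate of this convergence, with its constant, in total variation and in Kolmogorov distance. The rate is polynomial except for Brownian noise. The distance to the nearest Cauchy law is much smaller: it is equivalent to an explicit multiple of $t^{2+a/2}e^{-\theta t}$. Both facts follow from a still more accurate approximation by a normal inverse Gaussian law, which also shows that the Cauchy tails are correct for estimation errors $o(1/t)$ and wrong at order $1/t$. We prove the same approximation for discrete observations, with any bounded sampling steps and any horizon tending to infinity.
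\end{abstract}

\noindent\textbf{Key words}: Explosive Ornstein-Uhlenbeck process; Weighted fractional Brownian motion; Cauchy approximation; Total variation; Normal inverse Gaussian law.

\section{Introduction}

In explosive linear Gaussian models, drift estimators converge exponentially fast and have Cauchy limits. This goes back to White \cite{White} and Anderson \cite{Anderson}; a general account of non-ergodic inference is given by Basawa and Scott \cite{BS}.

Fix parameters
\begin{equation}\label{range}
a>-1,\qquad |b|<1,\qquad |b|<a+1.
\end{equation}
The weighted fractional Brownian motion (wfBm) $B=B^{a,b}$ of Bojdecki, Gorostiza and Talarczyk \cite{BGT} is the centered Gaussian process with
\begin{equation}\label{cov}
E(B_tB_s)=\int_0^{s\wedge t}u^a\left[(t-u)^b+(s-u)^b\right]du .
\end{equation}
It has continuous paths and is self-similar of index $(a+b+1)/2$. When $a=0$ it is a multiple of the fractional Brownian motion (fBm) with Hurst index $H=(b+1)/2$. We study the model
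\begin{equation}\label{model}
X_0=0,\qquad dX_t=\theta X_tdt+dB_t,\qquad \theta>0,
\end{equation}
and the least squares-type estimator (LSE)
\[
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds}.
\]

A Cauchy limit for $\widetilde\theta_t$ was obtained in \cite{BEO} for fBm with $H>1/2$, in \cite{EEO,Lu} for classes of Gaussian noises, and in \cite{SYY} for the wfBm with $-\frac12<a<0$, $-a<b<a+1$. Alsenafi, Al-Foraih and Es-Sebaiy \cite[Theorem 3.1]{AAE} reached the whole range \eqref{range}. With its constant evaluated (Lemma \ref{lemY} below), their limit theorem reads\footnote{The constant in \cite{AAE} is $2\theta\sigma/\sigma_0$ in the notation of Section 2. The number $\Gamma(b+1)/\theta^{b+1}$ that appears in the statement there is the variance $\sigma^2$, as its proof shows.}
\begin{equation}\label{known}
S_t:=\frac{\widetilde\theta_t-\theta}{r_t}\overset{\rm law}{\longrightarrow}\C,
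\qquad r_t:=\frac{(2\theta)^{1+a/2}}{\sqrt{\Gamma(a+1)}}\,t^{a/2}e^{-\theta t},
\end{equation}
where $\C$ is a standard Cauchy variable.

These results give no bound on the error of the Cauchy approximation. The Berry-Esseen bounds for Gaussian Ornstein-Uhlenbeck processes, such as \cite{CZ,EC}, concern normal limits in the ergodic case. The refinements we know in the explosive case assume independent innovations. For the Gaussian autoregression there are the Edgeworth-type approximation of Satchell \cite{Satchell} and the Cram\'er-type moderate deviations of Jiang, Wan and Yang \cite{JWY}. For the maximum likelihood estimator under Brownian noise there are the sharp large deviations of Bercu, Coutin and Savy \cite{BCS}.

Our first aim is to determine the error in \eqref{known}. Let $\xi,\nu$ be independent standard normal variables and put
\begin{equation}\label{NIG}
\C_\eps:=\frac{\nu}{\xi}-\frac{\eps}{\xi^2},\qquad \eps\ge0 .
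\end{equation}
This is a boundary member of the normal inverse Gaussian family \cite{BN}, and $\C_0$ is standard Cauchy. Write $\dtv$ for the supremum over Borel sets of the difference of two laws, and $\dk$ for the supremum over half-lines. We construct deterministic $\alpha_t\to0$, $\beta_t\to1$ and $\eps_t\sim tr_t/(2(a+1))$ such that
\begin{equation}\label{intro1}
\dtv\left(S_t,\alpha_t+\beta_t\C_{\eps_t}\right)=o(\eps_t).
\end{equation}
With
\begin{equation}\label{mukappa}
\mu_t:=\frac{2^{a/2}\,b\,\sqrt{\Gamma(a+1)}}{\Gamma(b+1)}(\theta t)^{b-1-a/2},\qquad
\kappa_t:=-\frac{a(2b+1)}{4\theta t}+\frac{a(a-1)(2b^2+4b+1)}{8\theta^2t^2},
\end{equation}
we deduce that $\dtv(S_t,\C)\sim\pi^{-1}\sqrt{\mu_t^2+\kappa_t^2}$ whenever $(a,b)\ne(0,0)$. We also obtain the Brownian rate, the Kolmogorov rates, the distance to the best Cauchy law, and the scale at which the Cauchy tails fail. To our knowledge these results are new already for fBm.

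Our second aim concerns observations at the times $t_i=i\Delta_n$, $0\le i\le n$, with horizon $T_n=n\Delta_n$. We consider
\begin{equation}\label{discrete}
\check\theta_n=\frac{X_{T_n}^2}{2\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},\qquad
\bar\theta_n=\frac{\log(1+2\Delta_n\check\theta_n)}{2\Delta_n}.
\end{equation}
Extending \cite{CSC,EAA}, Theorem 4.1 of \cite{AAE} shows that $\sqrt{T_n}(\check\theta_n-\theta)$ is tight if $n\Delta_n^3\to0$ and $n\Delta_n^{1+p}\to\infty$ for some $p>0$. It gives no limit law. The logarithm in $\bar\theta_n$ is the usual passage from an autoregressive coefficient to a drift; weak limits for discretely observed explosive models are in \cite{WY} (L\'evy noise) and \cite{JPXYY} (fBm). We prove the analogue of \eqref{intro1} for both estimators in \eqref{discrete}, assuming only that $\Delta_n$ is bounded and $T_n\to\infty$.

Section 2 contains the covariance estimates, for both observation schemes at once. Sections 3 and 4 treat continuous and discrete observations, and Section 5 summarizes. The Appendix proves the approximation theorem on which the paper rests. That theorem holds for an arbitrary Gaussian noise.

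\section{Auxiliary Results}

Integrals of deterministic functions of bounded variation against $dB$ are defined by integration by parts. Self-similarity gives $E\sup_{s\le t}|B_s|=Ct^{(a+b+1)/2}$, so $\sum_je^{-\theta j}\sup_{s\le j+1}|B_s|<\infty$ almost surely. Hence, almost surely as $s\to\infty$,
\begin{equation}\label{zeta}
\zeta_s:=e^{-\theta s}X_s=\int_0^se^{-\theta u}dB_u\longrightarrow\zeta:=\theta\int_0^\infty e^{-\theta u}B_udu .
\end{equation}
Moreover,
\begin{equation}\label{XY}
X_s=e^{\theta s}\zeta-Y_s,\qquad Y_s:=\theta\int_s^\infty e^{-\theta(u-s)}B_udu-B_s .
\end{equation}
Put $\sigma^2=\Gamma(b+1)\theta^{-b-1}$ and $\sigma_0^2=E\zeta^2$.

An observation scheme is a pair $(T,\Delta)$ with $0\le\Delta\le\Delta_0$, where $\Delta_0$ is fixed. If $\Delta>0$, we require $T/\Delta\in\mathbb N$ and set $\underline s=\Delta\lfloor s/\Delta\rfloor$. The value $\Delta=0$ stands for continuous observation, and then $\underline s=s$. Let $\mathbb H$ be the Hilbert space with inner product
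\[
\langle x,y\rangle=\int_0^Tx(\underline s)y(\underline s)ds .
\]
For a centered Gaussian element $Z$ of $\mathbb H$, let $\Lambda(Z)=\sup_{\|x\|\le1}E\langle x,Z\rangle^2$ be the norm of its covariance operator. By the Cauchy-Schwarz inequality,
\begin{equation}\label{CS}
\|E(\xi Z)\|^2\le\Lambda(Z)\quad\text{whenever }E\xi^2=1 .
\end{equation}
In this section limits are taken along an arbitrary sequence of schemes with $T\to\infty$, and constants depend only on $a,b,\theta,\Delta_0$.

\begin{lemma}\label{lemcov}
For a signed measure $\omega$ on $[0,\infty)$ with $\int(1+s)^{a+b+1}|\omega|(ds)<\infty$, put $B(\omega)=\int B_s\,\omega(ds)$ and $J_c\omega(u)=\int_{(u,\infty)}(s-u)^c\omega(ds)$. For two such measures,
\[
E[B(\omega)B(\omega')]=\int_0^\infty u^a\left[J_0\omega(u)J_b\omega'(u)+J_b\omega(u)J_0\omega'(u)\right]du .
\]
\end{lemma}

\begin{proof}
Integrate \eqref{cov} against $\omega(dt)\omega'(ds)$. Fubini's theorem applies because the integrand in \eqref{cov} is nonnegative and $E(B_tB_s)\le C(ts)^{(a+b+1)/2}$.
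\end{proof}

\begin{lemma}\label{lemY}
We have $\sigma_0^2=\sigma^2\Gamma(a+1)(2\theta)^{-a}$, so that $r_T=2\theta\sigma\sigma_0^{-1}T^{a/2}e^{-\theta T}$. Moreover,
\[
EY_s^2\le C(1+s)^a,\qquad E\|Y\|^2\sim\frac{\sigma^2T^{a+1}}{a+1},\qquad \Lambda(Y)=o(T^{a+1}).
\]
\end{lemma}

\begin{proof}
Write $Y_s=B(\omega_s)$ according to \eqref{XY}. For $u>s$ we have $J_0\omega_s(u)=e^{-\theta(u-s)}$ and $J_b\omega_s(u)=\theta\sigma^2e^{-\theta(u-s)}$. For $u<s$ we have $J_0\omega_s(u)=0$ and $J_b\omega_s(u)=k(s-u)$, where
\[
k(x)=\theta\int_0^\infty e^{-\theta y}\left[(x+y)^b-x^b\right]dy .
\]
The function $k$ is locally integrable on $[0,\infty)$, and $|k(x)|\le|b|x^{b-1}/\theta\to0$ as $x\to\infty$. Lemma \ref{lemcov} gives, for $s<s'$,
\begin{align}
EY_s^2&=2\theta\sigma^2\int_0^\infty(s+x)^ae^{-2\theta x}dx,\label{varY}\\
E(Y_sY_{s'})&=\int_s^{s'}u^ae^{-\theta(u-s)}k(s'-u)du+e^{-\theta(s'-s)}EY_{s'}^2 .\label{covY}
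\end{align}
Since $Y_0=\zeta$, \eqref{varY} yields the value of $\sigma_0^2$. It also yields the bound on $EY_s^2$, and $EY_s^2\sim\sigma^2s^a$ as $s\to\infty$.

Fix $0<x<x'<1$ and take $s=\underline{Tx}$, $s'=\underline{Tx'}$. Then $T^{-a}EY_s^2\to\sigma^2x^a$, and $T^{-a}EY_s^2\le C(1+x^a)$ for $T\ge1$. Dominated convergence gives the equivalent of $E\|Y\|^2$. Next, $\int_0^de^{-\theta(d-w)}|k(w)|dw\to0$ as $d\to\infty$, so \eqref{covY} gives $T^{-a}E(Y_sY_{s'})\to0$. The operator norm is at most the Hilbert-Schmidt norm, and therefore
\[
\frac{\Lambda(Y)^2}{T^{2a+2}}\le\int_0^1\!\!\int_0^1\left(T^{-a}E(Y_{\underline{Tx}}Y_{\underline{Tx'}})\right)^2dx\,dx'\longrightarrow0,
\]
the integrand being dominated by $C(1+x^a)(1+x'^a)$.
\end{proof}

Put $h_0(s)=e^{-\theta(T-s)}$ and $\theta_\Delta=(e^{2\theta\Delta}-1)/(2\Delta)$, with $\theta_0=\theta$. Then $2\theta_\Delta\|h_0\|^2=1-e^{-2\theta T}$. Define
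\begin{equation}\label{ab}
\eta=X_T-2\theta_\Delta\langle h_0,X\rangle,\quad N=\sigma e^{\theta\Delta}T^{a/2},\quad
\alpha=\frac{E(\eta\zeta)}{N\sigma_0},\quad \beta=\left(\frac{E\eta^2}{N^2}-\alpha^2\right)^{1/2}.
\end{equation}
Thus $(\eta/N)/(\zeta/\sigma_0)$ has the law of $\alpha+\beta\C$. For $\Delta=0$ one has $\eta=e^{-\theta T}\int_0^Te^{\theta s}dB_s$, and this ratio is the one behind the weak limits in \cite{BEO,EEO,AAE}.

\begin{lemma}\label{lemeta}
With $\mu_T,\kappa_T$ as in \eqref{mukappa},
\[
\alpha=\mu_T+O(T^{b-2-a/2}),\qquad
\beta=1+\kappa_T+O\left(\alpha^2+\kappa_T^2+|a|\Delta T^{-1}+T^{-3}\right).
\]
In particular $\alpha\to0$ and $\beta\to1$. If $a=b=0$, then $|\alpha|+|\beta-1|=O(Te^{-\theta T})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the kernel of $\eta$.} Insert $X_s=\int_0^se^{\theta(s-u)}dB_u$ in \eqref{ab}. For almost every $u=T-x\in(0,T)$, a geometric sum (an integral if $\Delta=0$) gives $2\theta_\Delta\|h_01_{(u,T]}\|^2=1-e^{-2\theta\underline x}$. Hence
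\[
\eta=\int_0^Tf(T-u)dB_u=\int_{[0,T]}B_{T-y}\,df(y),\qquad f(x):=e^{\theta x-2\theta\underline x}\,1_{\{x\ge0\}},
\]
where the Stieltjes measure $df$ includes a unit mass at $0$. If $\Delta>0$, then $f'=\theta f$ off the grid, and $f$ jumps by $-(e^{2\theta\Delta}-1)e^{-\theta j\Delta}$ at $j\Delta$, $j\ge1$. In all cases, for $x\ge0$,
\begin{gather}
|f(x)-e^{-\theta x}|\le C\Delta e^{-\theta x},\qquad |df|([x,x+1])\le Ce^{-\theta x},\label{f1}\\
\int df=0,\qquad -\int y\,df(y)=\int_0^\infty f(y)dy=e^{\theta\Delta}/\theta .\label{f2}
\end{gather}

\emph{Step 2: the covariance with $\zeta$.} By Lemma \ref{lemcov},
\[
G(s):=E(B_s\zeta)=\int_0^su^ae^{-\theta u}\left[\theta\sigma^2+(s-u)^b\right]du .
\]
Expand $(s-u)^b$ for $u\le s/2$; the remaining part is exponentially small. As $s\to\infty$, this gives
\[
G(s)=c_0+c_1s^b+c_2s^{b-1}+O(s^{b-2}),\qquad c_1=\Gamma(a+1)\theta^{-a-1}.
\]
So $G(T-y)=G(T)-c_1bT^{b-1}y+O((1+y^2)T^{b-2})$ for $0\le y\le T/2$. Also $|G(s)|\le C(1+s)$ for all $s$. By \eqref{f1} and \eqref{f2},
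\[
E(\eta\zeta)=\int_{[0,T]}G(T-y)df(y)=c_1b\,\theta^{-1}e^{\theta\Delta}T^{b-1}+O(T^{b-2}).
\]
Dividing by $N\sigma_0$ proves the formula for $\alpha$. It tends to zero because $b<\min(1,1+a)\le1+a/2$.

\emph{Step 3: the variance.} Put $\ell(x)=\int_{[0,x)}(x-y)^bdf(y)$. Lemma \ref{lemcov} gives
\[
E\eta^2=2\int_0^T(T-x)^af(x)\ell(x)dx .
\]
By \eqref{f1} and Fubini's theorem,
\[
\int_0^\infty e^{-\theta x/2}|\ell(x)|dx\le C,\qquad \int_0^T(T-x)^a|\ell(x)|dx\le CT^{a+b+1}.
\]
The second bound shows that the range $x>T/2$ contributes $O(T^{a+b+1}e^{-\theta T/2})$. On $[0,T/2]$ we expand $(1-x/T)^a$ and use the first bound. With $M_j=2\int_0^\infty x^jf(x)\ell(x)dx$, we get
\begin{equation}\label{vareta}
T^{-a}E\eta^2=M_0-\frac{aM_1}{T}+\frac{a(a-1)M_2}{2T^2}+O(T^{-3}).
\end{equation}
The Laplace transforms of $\ell$ and $f$ satisfy $\hat\ell(p)=\Gamma(b+1)p^{-b}\hat f(p)$. Using the first bound of \eqref{f1} both in $M_j$ and in $\hat f$, we find
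\[
M_j=2(-1)^j\frac{d^j}{dp^j}\left[\frac{\Gamma(b+1)p^{-b}}{p+\theta}\right]_{p=\theta}+O(\Delta).
\]
Up to $O(\Delta)$, the numbers $M_0,M_1,M_2$ therefore equal
\[
\sigma^2,\qquad \sigma^2\,\frac{2b+1}{2\theta},\qquad \sigma^2\,\frac{2b^2+4b+1}{2\theta^2}.
\]

We need $M_0$ exactly when $\Delta>0$. It depends neither on $a$ nor on $T$, so we may take $a=0$, fix $\Delta$, and let $T=n\Delta\to\infty$. Then $B$ has stationary increments, and $u_i=\int_{(i-1)\Delta}^{i\Delta}e^{\theta(i\Delta-s)}dB_s$ is a stationary sequence. Reversing the indices, $\eta=\sum_{i=1}^ne^{-\theta\Delta(n-i)}u_i$ has the same variance as $\sum_{i=1}^ne^{-\theta\Delta(i-1)}u_i=e^{\theta\Delta}\zeta_T$. Since $\sigma_0=\sigma$ for $a=0$, we obtain $M_0=e^{2\theta\Delta}\sigma^2$. Now \eqref{vareta} reads
\[
E\eta^2/N^2=1+2\kappa_T+O(|a|\Delta T^{-1}+T^{-3}),
\]
and the formula for $\beta$ follows.

Finally, let $a=b=0$. Then $\ell=f$ almost everywhere, so $E\eta^2=M_0+O(e^{-2\theta T})$. Also $E(\eta\zeta)=2\int_0^Tf(T-u)e^{-\theta u}du=O(Te^{-\theta T})$.
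\end{proof}

We now regress the observed path on its terminal value. Set
\begin{equation}\label{def1}
\begin{gathered}
V^2=EX_T^2,\qquad \xi=X_T/V,\qquad h=E(\xi X)/V,\qquad W=X-X_Th,\\
\tau^2=4E\langle h,W\rangle^2,\qquad \nu=-2\langle h,W\rangle/\tau,\qquad g=E(\nu W),
\end{gathered}
\end{equation}
and define the deterministic numbers
\begin{equation}\label{def2}
\theta^*=\frac1{2\|h\|^2},\quad \lambda=\frac{\tau}{V\|h\|^2},\quad m=\frac{E\|W\|^2}{\tau V},\quad
\eps=m-\frac{\|g\|^2}{\tau V},\quad \rho=\frac{\Lambda(W)}{E\|W\|^2}.
\end{equation}
These make sense as soon as $V,\tau>0$. Expanding $\|X_Th+W\|^2$ gives the exact identity
\begin{equation}\label{identity}
\frac{X_T^2}{2\|X\|^2}=\frac{\theta^*}{1-\lambda F},\qquad F:=\frac\nu\xi-\frac{\|W\|^2}{\tau V\xi^2}.
\end{equation}
Its left side is $\widetilde\theta_T$ if $\Delta=0$, and $\check\theta_n$ if $(T,\Delta)=(T_n,\Delta_n)$. Put
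\[
r_{T,\Delta}=r_T\,\frac{\sinh(\theta\Delta)}{\theta\Delta},\qquad r_{T,0}=r_T .
\]

\begin{lemma}\label{lemreg}
For large $T$ we have $V,\tau>0$. Moreover $\rho\to0$, $\eps\sim m\sim Tr_{T,\Delta}/(2(a+1))$, and
\[
\theta^*=\theta_\Delta+e^{2\theta\Delta}r_{T,\Delta}\,(\alpha+o(\eps)),\qquad
\theta^*\lambda=e^{2\theta\Delta}r_{T,\Delta}\,(\beta+o(\eps)).
\]
\end{lemma}

\begin{proof}
Write $r'=e^{2\theta\Delta}r_{T,\Delta}=2\theta_\Delta Ne^{-\theta T}/\sigma_0$, which has the same order as $r_T$. By \eqref{XY} and Lemma \ref{lemY}, $e^{-\theta T}X_T-\zeta$ has $L^2$ norm $O(r_T)$. Since $E\eta^2=O(N^2)$, it follows that
\begin{equation}\label{Vxi}
V=\sigma_0e^{\theta T}(1+O(r_T)),\qquad E(\eta\xi)=N(\alpha+O(r_T)).
\end{equation}

Let $U=X-X_Th_0=Y_Th_0-Y$. As $E\|Y_Th_0\|^2=O(T^a)$, Lemma \ref{lemY} gives $E\|U\|^2\sim\sigma^2T^{a+1}/(a+1)$ and $\Lambda(U)=o(T^{a+1})$. We have $h-h_0=E(\xi U)/V$ and $W=U-\xi E(\xi U)$. By \eqref{CS},
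\begin{equation}\label{W}
\|h-h_0\|^2\le\frac{\Lambda(U)}{V^2},\qquad \Lambda(W)\le\Lambda(U),\qquad E\|W\|^2\sim\frac{\sigma^2T^{a+1}}{a+1}.
\end{equation}
In particular $\rho\to0$.

Split the identity $2\theta_\Delta\langle h_0,X\rangle=X_T-\eta$ into its component along $\xi$ and the orthogonal one:
\begin{equation}\label{split}
2\theta_\Delta\langle h_0,h\rangle=1-\frac{E(\eta\xi)}V,\qquad
2\theta_\Delta\langle h_0,W\rangle=-\left(\eta-\xi E(\eta\xi)\right).
\end{equation}
By \eqref{Vxi}, the last variable has $L^2$ norm $N(\beta+O(r_T))$. By \eqref{W}, the $L^2$ norm of $\langle h-h_0,W\rangle$ is at most $\Lambda(U)/V=o(NTr_T)$. Therefore
\begin{equation}\label{tau}
\theta_\Delta\tau=N(\beta+o(Tr_T)).
\end{equation}
So $\tau>0$ eventually, and \eqref{Vxi}, \eqref{W}, \eqref{tau} give the equivalent of $m$. By \eqref{CS}, $(1-\rho)m\le\eps\le m$, so $\eps\sim m$. In particular $\eps$ has the order of $Tr_T$.

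Next, $\|h\|^2=2\langle h_0,h\rangle-\|h_0\|^2+\|h-h_0\|^2$, and $e^{-2\theta T}=o(Tr_T^2)$ because $a>-1$. By \eqref{Vxi}--\eqref{split},
\[
2\theta_\Delta\|h\|^2=1-\frac{2E(\eta\xi)}V+o(Tr_T^2)=1-\frac{r'\alpha}{\theta_\Delta}+o(Tr_T^2).
\]
Taking reciprocals proves the formula for $\theta^*$. The last formula follows from $\theta^*\lambda=2(\theta^*)^2\tau/V$, together with $\theta^*=\theta_\Delta(1+O(r_T))$, \eqref{Vxi} and \eqref{tau}.
\end{proof}

\section{LSE based on continuous-time observation}

Let $\alpha_t,\beta_t,\eps_t$ be the numbers defined in \eqref{ab} and \eqref{def2} for the scheme $(t,0)$. Our main result is the following.

\begin{theorem}\label{thm1}
Assume \eqref{range}. As $t\to\infty$,
\[
\eps_t\sim\frac{t\,r_t}{2(a+1)}\qquad\text{and}\qquad
\dtv\left(S_t,\ \alpha_t+\beta_t\C_{\eps_t}\right)=o(\eps_t).
\]
\end{theorem}

\begin{proof}
We apply Theorem \ref{general} of the Appendix. Lemma \ref{lemreg} gives the equivalent of $\eps_t$ and shows that $(\mathcal H1)$ and $(\mathcal H2)$ hold. By \eqref{identity}, $\widetilde\theta_t=\theta^*+\theta^*\psi_1(\lambda F)$ with $\psi_1(y)=y/(1-y)$. Lemma \ref{lemreg} with $\Delta=0$ then gives
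\[
\frac{S_t-\alpha_t}{\beta_t}=o(\eps_t)+(1+o(\eps_t))\frac{\psi_1(\lambda F)}{\lambda},
\]
where both $o(\eps_t)$ terms are deterministic. Theorem \ref{general}(ii) completes the proof.
\end{proof}

For a random variable $Z$, let
\[
\dc(Z)=\inf_{x\in\mathbb R,\ y>0}\dtv(Z,x+y\C)
\]
be its distance to the family of all Cauchy laws.

\begin{theorem}\label{thm2}
Assume \eqref{range} and put $D_t=\sqrt{\mu_t^2+\kappa_t^2}$, with $\mu_t,\kappa_t$ as in \eqref{mukappa}. The following hold as $t\to\infty$.
\begin{itemize}
\item[(i)] For all $(a,b)$,
\[
\dc(\widetilde\theta_t)\sim\dtv(S_t,\alpha_t+\beta_t\C)\sim\frac{\theta\,t^2r_t}{2\pi(a+1)}.
\]
\item[(ii)] If $(a,b)\ne(0,0)$, then
\[
\dtv(S_t,\C)\sim\frac{D_t}{\pi},\qquad \dk(S_t,\C)\sim\frac{|\mu_t|+D_t}{2\pi}.
\]
\item[(iii)] If $a=b=0$, then $\dtv(S_t,\C)\sim\dk(S_t,\C)\sim\pi^{-1}(\theta t)^2e^{-\theta t}$.
\end{itemize}
\end{theorem}

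\begin{proof}
Increasing affine maps preserve both distances and the Cauchy family. By Theorem \ref{thm1} and Lemma \ref{lemNIG}(ii), each of
\[
\dc(\widetilde\theta_t),\qquad \dtv(S_t,\alpha_t+\beta_t\C),\qquad \dk(S_t,\alpha_t+\beta_t\C)
\]
equals $\pi^{-1}\eps_t\log(1/\eps_t)+O(\eps_t)$. Since $\log(1/\eps_t)\sim\theta t$, this proves (i).

If $a=b=0$, then $r_t=2\theta e^{-\theta t}$, and Lemmas \ref{lemeta} and \ref{lemNIG}(i) give $\dtv(\alpha_t+\beta_t\C,\C)=O(\eps_t)$. This proves (iii).

Let $(a,b)\ne(0,0)$. From \eqref{mukappa}, the exact order of $D_t$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Parameters & Order of $D_t$\\ \hline
$a=0$, $b\ne0$ & $t^{b-1}$\\ \hline
$a\ne0$, $b=0$ & $t^{-1}$\\ \hline
$a\ne0$, $b\notin\{0,-\frac12\}$ & $t^{-\min(1,\ 1+a/2-b)}$\\ \hline
$a\ne0$, $b=-\frac12$ & $t^{-\min(2,\ (3+a)/2)}$\\ \hline
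\end{tabular}
\end{center}
In every case $D_t\to0$ and $t^{-2}=O(D_t)$. Also $t^{b-2-a/2}=o(D_t)$: this term is $O(|\mu_t|/t)$ if $b\ne0$, and $o(1/t)$ if $b=0$. Lemma \ref{lemeta} therefore gives $\alpha_t=\mu_t+o(D_t)$ and $\beta_t-1=\kappa_t+o(D_t)$. By (i), replacing $S_t$ by $\alpha_t+\beta_t\C$ changes either distance by $o(D_t)$. Lemma \ref{lemNIG}(i) now gives (ii).
\end{proof}

For fBm with $H\ne\frac12$, part (ii) becomes
\[
\dtv(S_t,\C)\sim\dk(S_t,\C)\sim\frac{|2H-1|}{\pi\,\Gamma(2H)}(\theta t)^{2H-2}.
\]

The precision $o(\eps_t)$ in Theorem \ref{thm1} also controls events of exponentially small probability. Below, $K_0$ and $K_1$ are the modified Bessel functions of the second kind.

\begin{theorem}\label{thm3}
Assume \eqref{range}. Let $u_t/r_t\to\infty$ and $tu_t/(2(a+1))\to y\in[0,\infty)$. Then
\[
\frac{P\left(\pm(\widetilde\theta_t-\theta)>u_t\right)}{P(r_t\C>u_t)}\longrightarrow
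\Psi_\pm(y):=\begin{cases}1,&y=0,\\ ye^{\mp y}\left(K_1(y)\mp K_0(y)\right),&y>0.\end{cases}
\]
For $y>0$ one has $\Psi_+(y)<1<\Psi_-(y)$.
\end{theorem}

\begin{proof}
Put $x=u_t/r_t$. Then $\eps_tx\to y$ and $P(\C>x)\sim1/(\pi x)$. By Theorem \ref{thm1},
\[
P(\pm S_t>x)=P\left(\pm\C_{\eps_t}>(x\mp\alpha_t)/\beta_t\right)+o(1/x).
\]
Since $(x\mp\alpha_t)/\beta_t\sim x$, the result follows from Lemma \ref{lemNIG}(iii).
\end{proof}

\section{LSEs based on discrete-time observations}

In this section $\alpha_n,\beta_n,\eps_n$ are the numbers in \eqref{ab} and \eqref{def2} for the scheme $(T_n,\Delta_n)$. Put $\bar r_n=r_{T_n,\Delta_n}$ and
\[
\bar S_n=\frac{\bar\theta_n-\theta}{\bar r_n},\qquad
\check S_n=\frac{\check\theta_n-\theta_{\Delta_n}}{e^{2\theta\Delta_n}\bar r_n}.
\]

\begin{theorem}\label{thm4}
Assume \eqref{range}, $\sup_n\Delta_n<\infty$ and $T_n\to\infty$. Then $\bar\theta_n\to\theta$ almost surely, and $\eps_n\sim T_n\bar r_n/(2(a+1))$. Let $Z_n$ be either $\bar S_n$ or $\check S_n$.
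\begin{itemize}
\item[(i)] We have
\[
\dtv(Z_n,\alpha_n+\beta_n\C_{\eps_n})=o(\eps_n),\qquad \dc(Z_n)\sim\frac{\theta\,T_n^2\,\bar r_n}{2\pi(a+1)}.
\]
\item[(ii)] If $(a,b)\ne(0,0)$, then
\[
\dtv(Z_n,\C)=\frac{D_{T_n}}\pi(1+o(1))+O\left(\frac{|a|\Delta_n}{T_n}\right).
\]
The same holds for $\dk$, with $(|\mu_{T_n}|+D_{T_n})/2$ in place of $D_{T_n}$. If $a=b=0$, both distances are equivalent to $\dc(Z_n)$.
\item[(iii)] Theorem \ref{thm3} holds with $(\bar\theta_n,T_n,\bar r_n)$ in place of $(\widetilde\theta_t,t,r_t)$.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the index $n$. By \eqref{zeta},
\[
\frac{\theta_\Delta}{\check\theta}=\zeta_T^{-2}\int_0^T\zeta_{\underline s}^2\;2\theta_\Delta h_0(\underline s)^2ds .
\]
The weight $2\theta_\Delta h_0(\underline s)^2$ has total mass $1-e^{-2\theta T}$, and its mass on any bounded interval tends to $0$. Since $\zeta_s\to\zeta\ne0$ almost surely, $\check\theta-\theta_\Delta\to0$ almost surely. Let $L(x)=\log(1+2\Delta x)/(2\Delta)$. On $[0,\infty)$,
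\[
L(\theta_\Delta)=\theta,\qquad L'(\theta_\Delta)=e^{-2\theta\Delta},\qquad 0<L'\le1,\qquad |L''|\le2\Delta .
\]
Hence $\bar\theta=L(\check\theta)\to\theta$ almost surely.

Lemma \ref{lemreg} gives the equivalent of $\eps$, as well as $(\mathcal H1)$ and $(\mathcal H2)$. Put $c=L'(\theta^*)\in(0,1]$. The derivative of $y\mapsto L(\theta^*/(1-y))$ is $c\theta^*/((1-y)(1-cy))$. With $\psi_c$ as in \eqref{psi}, identity \eqref{identity} therefore yields
\[
\check\theta=\theta^*+\theta^*\psi_1(\lambda F),\qquad \bar\theta=L(\theta^*)+c\,\theta^*\psi_c(\lambda F).
\]
By Lemma \ref{lemreg}, Taylor's formula and $r_T=o(\eps)$,
\[
L(\theta^*)=\theta+\bar r\,(\alpha+o(\eps)),\qquad c\,\theta^*\lambda=\bar r\,(\beta+o(\eps)).
\]
So for both choices of $Z$, the variable $(Z-\alpha)/\beta$ has the form required in Theorem \ref{general}(ii). This proves the first claim of (i).

The proofs of Theorems \ref{thm2} and \ref{thm3} used only this approximation and Lemmas \ref{lemeta} and \ref{lemNIG}, so they give the remaining claims. The one change is that Lemma \ref{lemeta} now gives $\beta-1=\kappa_T+o(D_T)+O(|a|\Delta/T)$ for $(a,b)\ne(0,0)$. This produces the extra term in (ii).
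\end{proof}

The extra term in (ii) is negligible if $a=0$, or if $\Delta_n\to0$ and $b\ne-\frac12$, or if $T_n\Delta_n\to0$. The theorem also explains the slow rate found for $\check\theta_n$ in \cite{AAE}. Up to an error that is exponentially small in probability, $\check\theta_n-\theta$ is the deterministic bias $\theta_{\Delta_n}-\theta$, which has exact order $\Delta_n$. Thus $\sqrt{T_n}(\check\theta_n-\theta)$ is tight if and only if $n\Delta_n^3$ is bounded.

\section{Conclusion}

For every $(a,b)$ in \eqref{range}, the weak limit theorem of \cite{AAE} has been strengthened to a second-order approximation in total variation.
\begin{itemize}
\item Under continuous observation, we obtained exact equivalents for the distance to the Cauchy limit and for the distance to the Cauchy family. The normal inverse Gaussian approximation has an error that is $o(1/t)$ times that of the best Cauchy law, and it gives the tails of the estimator for deviations up to order $1/t$.
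\item Under discrete observation with bounded steps and $T_n\to\infty$, the estimator $\bar\theta_n$ is strongly consistent and satisfies the same approximation. Its error scale differs from the continuous one only by the factor $\sinh(\theta\Delta_n)/(\theta\Delta_n)$.
\end{itemize}
The method relies on the numerator of the estimator being the square of a single Gaussian variable, which gives \eqref{identity}. The other discrete estimator in \cite{AAE}, denoted there by $\hat\theta_n$, does not have this form and is not treated here.

\section{Appendix}

Nothing in this section depends on the wfBm. Constants are absolute unless they carry a subscript, and $\phi$ is the standard normal density.

Let $\mathbb H$ be any real separable Hilbert space, and let $(X_T,X)$ be any centered Gaussian element of $\mathbb R\times\mathbb H$. We use the definitions \eqref{def1}--\eqref{identity} and assume $V,\tau>0$. For a sequence of such elements, consider the assumptions
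\begin{itemize}
\item[$(\mathcal H1)$] $m\to0$;
\item[$(\mathcal H2)$] $\rho\to0$.
\end{itemize}
For $0<c\le1$ put
\begin{equation}\label{psi}
\psi_c(y)=\int_0^y\frac{dw}{(1-w)(1-cw)}\quad(y<1),\qquad \psi_c(y)=0\quad(y\ge1).
\end{equation}

\begin{theorem}\label{general}
\begin{itemize}
\item[(i)] One always has $(1-\rho)m\le\eps\le m$, $\lambda\le4\rho m$, and
\[
\dtv(F,\C_\eps)\le C\,m\sqrt\rho\,\log(e/\rho).
\]
\item[(ii)] Assume $(\mathcal H1)$ and $(\mathcal H2)$. For all deterministic sequences $\mu=o(\eps)$, $\kappa=o(\eps)$ and $c\in(0,1]$,
\[
\dtv\left(\mu+(1+\kappa)\frac{\psi_c(\lambda F)}\lambda,\ \C_\eps\right)=o(\eps).
\]
\end{itemize}
\end{theorem}

The proof needs some facts on $\C_\eps$ and a perturbation lemma. Conditioning on $|\xi|=z$ and substituting $w=z^2(1+x^2)/2$, we see that $\C_\eps$ has density
\[
p_\eps(x)=\int_0^\infty2z\phi(z)\phi(xz+\eps/z)dz=p_0(x)\Omega_\eps(x),\qquad
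\Omega_\eps(x)=e^{-\eps x}\mathcal K\left(\eps\sqrt{1+x^2}\right).
\]
Here $p_0(x)=1/(\pi(1+x^2))$ and $\mathcal K(y)=\int_0^\infty e^{-w-y^2/(4w)}dw=yK_1(y)$. We use the standard relations $K_0'=-K_1$, $\mathcal K'(y)=-yK_0(y)$ and $0<K_0<K_1$. The usual asymptotics of $K_0,K_1$ at $0$ and $\infty$ give
\[
\mathcal K(0)=1,\qquad |\mathcal K'(y)|\le C\min(1,\sqrt y),\qquad \mathcal K(y)\le C\sqrt{1+y}\,e^{-y}.
\]
As $\mathcal K$ decreases, it follows that for $0<\eps\le1$ and $R\ge1$,
\begin{equation}\label{tail}
\Omega_\eps(x)\le C\sqrt{1+\eps|x|},\qquad P(|\C_\eps|>R/\eps)\le C\eps R^{-1/2}.
\end{equation}

\begin{lemma}\label{lemNIG}
\begin{itemize}
\item[(i)] As $D=\sqrt{\mu^2+\kappa^2}\to0$,
\[
\dtv(\mu+(1+\kappa)\C,\C)=\frac D\pi+O(D^2),\qquad
\dk(\mu+(1+\kappa)\C,\C)=\frac{|\mu|+D}{2\pi}+O(D^2).
\]
\item[(ii)] As $\eps\to0$, each of $\dtv(\C_\eps,\C)$, $\dk(\C_\eps,\C)$ and $\dc(\C_\eps)$ equals $\pi^{-1}\eps\log(1/\eps)+O(\eps)$.
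\item[(iii)] If $x\to\infty$ and $\eps x\to y\in[0,\infty)$, then $\pi xP(\pm\C_\eps>x)\to\Psi_\pm(y)$. For $y>0$, $\Psi_+(y)<1<\Psi_-(y)$.
\end{itemize}
\end{lemma}

The total variation between two Cauchy laws is known in closed form \cite{NO}. We prove (i) because the expansion in its proof is needed for (ii).

\begin{proof}
(i) Put $x=\tan(\varphi/2)$ with $|\varphi|<\pi$, so that $p_0(x)dx=d\varphi/(2\pi)$. Uniformly in $x$, the ratio of the two densities is
\begin{equation}\label{ratio}
\frac{(1+\kappa)(1+x^2)}{(1+\kappa)^2+(x-\mu)^2}=1+\mu\sin\varphi-\kappa\cos\varphi+O(D^2).
\end{equation}
The linear term has $L^1(d\varphi)$ norm $4D$. Its primitive vanishing at $-\pi$ is $-\mu(1+\cos\varphi)-\kappa\sin\varphi$, whose maximal modulus is $|\mu|+D$. This proves (i).

(ii) For $|x|\le1/\eps$ we have $\Omega_\eps(x)=1-\eps x+O(\eps^{3/2}(1+x^2)^{3/4})$. Together with \eqref{tail}, this gives
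\begin{equation}\label{L1}
\int_{\mathbb R}\left|p_\eps(x)-p_0(x)+\eps xp_0(x)1_{\{|x|\le1/\eps\}}\right|dx=O(\eps).
\end{equation}
Since $\int_0^{1/\eps}xp_0(x)dx=\pi^{-1}\log(1/\eps)+O(1)$, the claims on $\dtv$ and $\dk$ follow, as does the upper bound for $\dc$.

For the lower bound, let $\mu+(1+\kappa)\C$, with $\kappa>-1$, be at least as close to $\C_\eps$ as $\C$ is. Its distance to $\C$ is then $O(\eps\log(1/\eps))$. So its quartiles $\mu\pm(1+\kappa)$ tend to $\pm1$, and (i) gives $D=O(\eps\log(1/\eps))$. Consider the set $A=(-\infty,-1)\cup(0,1)$. In the variable $\varphi$ it is invariant under the rotation by $\pi$, which changes the sign of the linear term in \eqref{ratio}. Hence
\[
P(\mu+(1+\kappa)\C\in A)=\tfrac12+O(D^2)=\tfrac12+O(\eps).
\]
On the other hand, \eqref{L1} gives $P(\C_\eps\in A)=\frac12+\pi^{-1}\eps\log(1/\eps)+O(\eps)$. This proves the lower bound.

(iii) By \eqref{tail} and dominated convergence,
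\[
\pi xP(\pm\C_\eps>x)=\int_1^\infty\frac{x^2\,\Omega_\eps(\pm xu)}{1+x^2u^2}du\longrightarrow\int_1^\infty e^{\mp yu}\mathcal K(yu)\frac{du}{u^2}.
\]
The limit is $1$ for $y=0$. For $y>0$ it equals $y\int_y^\infty e^{\mp w}K_1(w)w^{-1}dw$. This is $\Psi_\pm(y)$, because $e^{\mp w}(K_1(w)\mp K_0(w))$ vanishes at infinity and has derivative $-e^{\mp w}K_1(w)/w$. Finally, $e^{-w}\mathcal K(w)<1<e^w\mathcal K(w)$ for $w>0$, since $(e^w\mathcal K(w))'=we^w(K_1(w)-K_0(w))>0$. This gives the two inequalities.
\end{proof}

For a polynomial $q(u)=q_0+q_1u+q_2u^2$, put $|q|=|q_0|+|q_1|+|q_2|$, and let $\mathcal L(q)$ be the law of $\nu-q(\nu)$ for a standard normal $\nu$. We identify densities with measures and write $\|\cdot\|_1$ for the total variation norm of a signed measure.

\begin{lemma}\label{lemquad}
For every such $q$ and every real constant $d$,
\[
\left\|\mathcal L(q)-\phi-(q\phi)'\right\|_1\le C|q|^2,\qquad \|\mathcal L(q)-\mathcal L(d)\|_1\le C|q-d| .
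\]
\end{lemma}

\begin{proof}
The first norm is at most $2+C|q|$, so we may assume that $\delta=|q|$ is small and positive. Let $R=\delta^{-1/4}$. On $[-2R,2R]$ we have $|q(u)|\le5\delta^{1/2}$ and $|q'(u)|\le6\delta^{3/4}$. Hence $u\mapsto u-q(u)$ is an increasing diffeomorphism from an interval $I$ onto $[-R,R]$, where $[-R/2,R/2]\subset I\subset[-2R,2R]$. For $u\in I$ and $y=u-q(u)$,
\[
u-y=q(y)+O(\delta^2(1+|y|)^3),\qquad q'(u)=q'(y)+O(\delta^2(1+|y|)^2),
\]
and $\delta(1+|y|)^3$ is bounded. So the part of $\mathcal L(q)$ coming from $\{\nu\in I\}$ has density
\[
\frac{\phi(u)}{1-q'(u)}=\phi(y)\left[1-yq(y)+q'(y)+O(\delta^2(1+|y|)^6)\right],\qquad |y|\le R .
\]
The main term is $\phi+(q\phi)'$. Both $P(\nu\notin I)$ and $\int_{|y|>R}(\phi+|(q\phi)'|)$ are $O(\delta^2)$. This proves the first bound.

It implies $\|\mathcal L(q)-\phi\|_1\le C|q|$ for $|q|\le1$, and this is trivial for $|q|>1$. Apply it to $q-d$ and translate by $-d$ to get the second bound.
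\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) Put $W'=W-\nu g$ and $\gamma=\|g\|^2/(\tau V)$. The variables $\xi$, $\nu$, $W'$ are jointly Gaussian and uncorrelated, hence independent. By \eqref{CS}, $\gamma\le\rho m$, which gives the bounds on $\eps=m-\gamma$. From $\tau^2\le4\|h\|^2\Lambda(W)$ we get $\lambda\le4\rho m$.

Consider the random polynomial
\[
q(u)=\frac{\|ug+W'\|^2}{\tau V}=q_0+q_1u+\gamma u^2,
\]
which is independent of $(\xi,\nu)$. We have $Eq_0=\eps$, $Eq_1=0$ and $|q_1|\le2\sqrt{\gamma q_0}$. Diagonalizing the covariance operator of $W'$ gives $\operatorname{Var}\|W'\|^2\le2\Lambda(W')E\|W'\|^2$, so $\operatorname{Var}q_0\le2\rho m^2$. As $\rho\le1$, it follows that
\begin{equation}\label{qmom}
E|q|^2\le Cm^2,\qquad E|q-\eps|\le Cm\sqrt\rho .
\end{equation}

The variable $F$ is unchanged when $(\xi,\nu,W')$ changes sign. Hence, given $|\xi|=z$, the law of $zF$ is $E\mathcal L(q/z)$. Likewise the law of $z\C_\eps$ is $\mathcal L(\eps/z)$. Define the signed measure
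\[
\mathcal M_z=E\mathcal L(q/z)-\mathcal L(\eps/z)-1_{\{z>m\}}\frac\gamma z\,(u^2\phi)' .
\]
For $z\le m$ its norm is at most $2$. For $z>m$ the linear terms in Lemma \ref{lemquad} cancel, and \eqref{qmom} bounds the norm by $Cm^2/z^2$. For all $z$, the second part of that lemma bounds it by $Cm\sqrt\rho/z$. Therefore
\begin{equation}\label{Mz}
\int_0^\infty\|\mathcal M_z\|_1dz\le Cm\int_0^\infty\min\left(1,\frac{\sqrt\rho}w,\frac1{w^2}\right)dw\le Cm\sqrt\rho\,\log(e/\rho).
\end{equation}

Now take images under $u\mapsto u/z$ and integrate against $2\phi(z)dz$. The difference of the laws of $F$ and $\C_\eps$ is the sum of a measure whose norm is bounded by \eqref{Mz} and a measure with density $\gamma\Theta$, where
\begin{align*}
\Theta(x)&=\frac1\pi\int_m^\infty(2xz-x^3z^3)e^{-z^2(1+x^2)/2}dz\\
&=\frac{e^{-m^2(1+x^2)/2}}\pi\left[\frac{2x}{(1+x^2)^2}-\frac{m^2x^3}{1+x^2}\right].
\end{align*}
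Since $\int2|x|(1+x^2)^{-2}dx=\int m^2|x|e^{-m^2x^2/2}dx=2$, we have $\|\Theta\|_1\le4/\pi$. Together with $\gamma\le\rho m$, this proves (i).

(ii) By (i), $\eps\sim m\to0$, $\lambda=o(\eps)$ and $\dtv(F,\C_\eps)=o(\eps)$. Let $\chi(x)=\mu+(1+\kappa)\psi_c(\lambda x)/\lambda$. A measurable map does not increase $\dtv$, so it suffices to prove $\dtv(\chi(\C_\eps),\C_\eps)=o(\eps)$. The computation below is a local form of the invariance of the Cauchy family under M\"obius maps \cite{McC}.

Put $\delta=\lambda+|\mu|+|\kappa|=o(\eps)$. Fix $R\ge1$ and let $I=[-R/\eps,R/\eps]$, so that $\lambda x\to0$ uniformly on $I$. Uniformly in $c$, both $\psi_c'(y)$ and $(\psi_c(y)/y)^2$ equal $1+(1+c)y+O(y^2)$ as $y\to0$. Eventually, therefore, $\chi$ is increasing on $I$, and for $x\in I$,
\[
|\chi(x)-x|\le C\delta(1+x^2),\qquad
\left|(1+x^2)\chi'(x)-1-\chi(x)^2\right|\le C\left(\delta(1+x^2)+\delta^2x^4\right).
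\]
The first bound is $o(1+|x|)$ uniformly on $I$. So eventually $\chi(I)\subset2I$, and $1+\chi(x)^2\ge(1+x^2)/2$ on $I$. On $2I$ we have $\Omega_\eps\le C_R$ and $|\Omega_\eps'|\le C_R\eps$. Hence, on $I$,
\begin{align*}
|p_\eps(\chi)\chi'-p_\eps|&\le\Omega_\eps(\chi)\,|p_0(\chi)\chi'-p_0|+p_0\,|\Omega_\eps(\chi)-\Omega_\eps|\\
&\le C_R\left(\frac\delta{1+x^2}+\delta^2+\eps\delta\right).
\end{align*}
The integral of the right side over $I$ is at most $C_R(\delta+\delta^2/\eps)=o(\eps)$.

For every Borel set $A$, a change of variables gives $P(\C_\eps\in A)\ge\int_I1_A(\chi)p_\eps(\chi)\chi'dx$. Consequently, by \eqref{tail},
\[
P(\chi(\C_\eps)\in A)-P(\C_\eps\in A)\le P(\C_\eps\notin I)+\int_I|p_\eps(\chi)\chi'-p_\eps|dx\le C\eps R^{-1/2}+o(\eps).
\]
Taking the supremum over $A$ gives $\limsup\eps^{-1}\dtv(\chi(\C_\eps),\C_\eps)\le CR^{-1/2}$. Letting $R\to\infty$ ends the proof.
\end{proof}

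\begin{thebibliography}{99}

\bibitem{AAE} A. Alsenafi, M. Al-Foraih, K. Es-Sebaiy. Least squares estimation for non-ergodic weighted fractional Ornstein-Uhlenbeck process of general parameters. \emph{AIMS Math.} 6 (2021), 12780--12794. arXiv:2002.06861.

\bibitem{Anderson} T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30 (1959), 676--687.

\bibitem{BN} O. E. Barndorff-Nielsen. Normal inverse Gaussian distributions and stochastic volatility modelling. \emph{Scand. J. Statist.} 24 (1997), 1--13.

\bibitem{BS} I. V. Basawa, D. J. Scott. \emph{Asymptotic Optimal Inference for Non-ergodic Models}. Lecture Notes in Statistics 17, Springer, 1983.

\bibitem{BEO} R. Belfadli, K. Es-Sebaiy, Y. Ouknine. Parameter estimation for fractional Ornstein-Uhlenbeck processes: non-ergodic case. \emph{Frontiers in Science and Engineering} 1 (2011), 1--16.

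\bibitem{BCS} B. Bercu, L. Coutin, N. Savy. Sharp large deviations for the non-stationary Ornstein-Uhlenbeck process. \emph{Stochastic Process. Appl.} 122 (2012), 3393--3424.

\bibitem{BGT} T. Bojdecki, L. Gorostiza, A. Talarczyk. Some extensions of fractional Brownian motion and sub-fractional Brownian motion related to particle systems. \emph{Electron. Commun. Probab.} 12 (2007), 161--172.

\bibitem{CZ} Y. Chen, H. Zhou. Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise. \emph{Acta Math. Sci.} 41 (2021), 573--595.

\bibitem{CSC} P. Cheng, G. Shen, Q. Chen. Parameter estimation for nonergodic Ornstein-Uhlenbeck process driven by the weighted fractional Brownian motion. \emph{Adv. Difference Equ.} (2017), article 366.

\bibitem{EEO} M. El Machkouri, K. Es-Sebaiy, Y. Ouknine. Least squares estimator for non-ergodic Ornstein-Uhlenbeck processes driven by Gaussian processes. \emph{J. Korean Statist. Soc.} 45 (2016), 329--341.

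\bibitem{EAA} K. Es-Sebaiy, F. Alazemi, M. Al-Foraih. Least squares type estimation for discretely observed non-ergodic Gaussian Ornstein-Uhlenbeck processes. \emph{Acta Math. Sci.} 39 (2019), 989--1002.

\bibitem{EC} K. Es-Sebaiy, Y. Chen. New Berry-Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163 (2026).

\bibitem{JPXYY} H. Jiang, Y. Pan, W. Xiao, Q. Yang, J. Yu. Asymptotic theory for explosive fractional Ornstein-Uhlenbeck processes. \emph{Electron. J. Stat.} 18 (2024), 3931--3974.

\bibitem{JWY} H. Jiang, Y. Wan, G. Yang. Deviation inequalities and Cram\'er-type moderate deviations for the explosive autoregressive process. \emph{Bernoulli} 28 (2022), 2634--2662.

\bibitem{Lu} Y. Lu. Parameter estimation of non-ergodic Ornstein-Uhlenbeck processes driven by general Gaussian processes. arXiv:2207.13355 (2022).

\bibitem{McC} P. McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.} 24 (1996), 787--808.

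\bibitem{NO} F. Nielsen, K. Okamura. On $f$-divergences between Cauchy distributions. \emph{IEEE Trans. Inform. Theory} 69 (2023), 3150--3171.

\bibitem{Satchell} S. E. Satchell. Approximation to the finite sample distribution for nonstable first order stochastic difference equations. \emph{Econometrica} 52 (1984), 1271--1290.

\bibitem{SYY} G. Shen, X. Yin, L. Yan. Least squares estimation for Ornstein-Uhlenbeck processes driven by the weighted fractional Brownian motion. \emph{Acta Math. Sci.} 36 (2016), 394--408.

\bibitem{WY} X. Wang, J. Yu. Double asymptotics for explosive continuous time models. \emph{J. Econometrics} 193 (2016), 35--53.

\bibitem{White} J. S. White. The limiting distribution of the serial correlation coefficient in the explosive case. \emph{Ann. Math. Statist.} 29 (1958), 1188--1197.

\end{thebibliography}

\end{document}
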